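# On self-interacting chains under weak contraction: a short proof of convergence

Claude

*Autonomous unpublished manuscript*

Del Moral & Miclo (2004) studied chains whose transitions depend on the current state and on the empirical measure of the past. They proved convergence of this measure under two sets of weak contraction hypotheses, with a separate argument for each. We give one short argument for both sets, under a joint measurability convention which the original proofs use tacitly. The argument is a one-step recursion for the conditional expectation of the error at time $n$, given the path up to time about $n-n^{1/3}$. For each test function, it yields almost-sure convergence and the three known $\mathbb L^2$ rates, and it extends these rates to every $\mathbb L^q$, $1\le q<\infty$.

**Keywords:** self-interacting chain; occupation measure; weak contraction; $\mathbb L^q$ rate; almost-sure convergence

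## 1. Introduction

The article of Del Moral & Miclo (2004), cited below as DM, contains two convergence proofs. The first gives $\mathbb L^2$ rates (their theorem 2.2) from a coupled system of covariance inequalities. The second works under other hypotheses and gives $\mathbb L^q$ rates up to a factor $n^{o(1)}$, hence almost-sure (a.s.) convergence (their proposition 4.2 and theorem 4.3). It solves a family of Poisson equations, proves that the solutions are regular in the parameter, applies the Burkholder–Davis–Gundy inequality, and ends with an induction on the moments of an auxiliary measure. Our aim is to obtain all these results from one scalar recursion, with none of these steps.

The Poisson equation has remained the usual tool in this area (Del Moral & Doucet 2010; Fort *et al.* 2011). Laitinen & Vihola (2024) give a streamlined account for uniformly ergodic kernels with a common invariant law. Liu *et al.* (2026) combine it with a one-step recursion for contractive stochastic approximation in $\mathbb R^d$. The classical alternative is to condition on a somewhat earlier time (Haario *et al.* 2001; Srikant & Ying 2019), and our lemma 3.1 is an estimate of that kind. In its usual form, this method loses a logarithm in the rate (see Chen & Maguluri 2026, § 4.1).

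We avoid the loss by running the recursion on the *forecast* of the error instead of the error itself. This is related in spirit to the martingale approximation of Gordin (1969), but we do not know of an earlier use of it for the present problem.

### (a) The framework

Let $(E,\mathcal E)$ be a measurable space, $\mathcal P(E)$ its set of probabilities and $\mathcal M_0(E)$ its space of bounded signed measures of mass zero. We fix a collection $\mathcal F$ of measurable test functions, bounded by $1$ in absolute value, such that
$$\|\sigma\|_{\mathcal F}:=\sup_{f\in\mathcal F}|\sigma[f]|$$
induces a complete metric on $\mathcal P(E)$. Taking all measurable functions bounded by $1$ gives the larger norm $\|\cdot\|_{\rm tv}$.

Given Markov kernels $(K_p)_{p\in\mathcal P(E)}$ and any initial law, the chain evolves by
$$\mathbb P[X_{n+1}\in B\mid X_0,\dots,X_n]=K_{S_n}(X_n,B),\qquad S_n:=\frac1{n+1}\sum_{i=0}^n\delta_{X_i}.\tag{1.1}$$
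As in DM, $K_{S_n}(X_n,B)$ is assumed to be given by a measurable function on $E^{n+1}$. We write $\mathbb E_n$ for the conditional expectation given $X_0,\dots,X_n$, and $\|\cdot\|_q$ for the norm of $\mathbb L^q(\mathbb P)$. The definition of $S_n$ shows that
$$\forall\, m\le n,\qquad \|S_n-S_m\|_{\rm tv}\le 2\,\frac{n-m}{n+1}.\tag{1.2}$$

The hypotheses involve finite non-negative measures on $\mathcal F$, for the $\sigma$-field generated by the maps $h\mapsto p[h]$. Both proofs in DM exchange expectations with integrals against these measures, and so do we. To justify this, we adopt throughout the following *convention*: each of these measures is the image of a finite measure under a map $\theta\mapsto h_\theta\in\mathcal F$ for which $(\theta,x)\mapsto h_\theta(x)$ is measurable. This is automatic if $\mathcal F$ is countable, or if it consists of continuous functions on a Polish space. Without a convention of this kind, the convergence statements of DM would fail (see Appendix B).

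### (b) Plan of the paper

In § 2 we state the result and extract three properties shared by both sets of hypotheses. Section 3 proves the moment bound from these properties, and § 4 deduces the a.s. convergence. Appendix A proves a known elementary inequality, so that the argument is self-contained. Appendix B discusses measurability and constants.

## 2. One estimate for two sets of hypotheses

Our first assumption is hypothesis 2.1 of DM.

**Hypothesis 2.1.** *There exist $\lambda_1,\lambda_2\ge0$ with $\lambda_1+\lambda_2<1$, and measures $\mu_{f,p}$ and $\nu_{f,p}$ on $\mathcal F$ of masses at most $\lambda_1$ and $\lambda_2$, such that for all $f\in\mathcal F$ and $p,p',p''\in\mathcal P(E)$,*
$$|(p'-p'')K_p[f]|\le\int|(p'-p'')[h]|\,\mu_{f,p}(dh),$$
$$|p''(K_{p'}-K_p)[f]|\le\int|(p'-p)[h]|\,\nu_{f,p}(dh).$$
*In this case we put $\Lambda:=\lambda_2/(1-\lambda_1)<1$.*

The second gathers hypotheses 3.1, 3.2 and 4.1 of DM. Its first line implies that $K_p$ has a unique invariant probability, denoted by $\varpi(p)$.

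**Hypothesis 2.2.** *There exist $L_0,L_1,L_2\ge0$, an integer $n_0\ge1$, numbers $\lambda,\Lambda\in[0,1)$, and measures $\gamma_{f,p}$ on $\mathcal F$ of mass at most $\Lambda$, such that for all $f\in\mathcal F$, $\sigma\in\mathcal M_0(E)$ and $p,p'\in\mathcal P(E)$,*
$$\|\sigma K_p\|_{\mathcal F}\le L_0\|\sigma\|_{\mathcal F},\qquad \|\sigma K_p^{n_0}\|_{\mathcal F}\le\lambda\|\sigma\|_{\mathcal F},$$
$$\|\sigma(K_p-K_{p'})\|_{\mathcal F}\le L_1\|\sigma\|_{\mathcal F}\|p-p'\|_{\rm tv},\qquad \|\varpi(p)-\varpi(p')\|_{\mathcal F}\le L_2\|p-p'\|_{\rm tv},$$
$$|(\varpi(p')-\varpi(p))[f]|\le\int|(p'-p)[h]|\,\gamma_{f,p}(dh).$$

The rates are expressed through
$$v_n:=\frac1{(n+1)^2}\sum_{i=1}^{n+1}\Big(\frac{n+1}{i}\Big)^{2\Lambda},\qquad\text{which is of order}\quad
\begin{cases}1/n&\text{if }\Lambda<\frac12,\\ \ln(n)/n&\text{if }\Lambda=\frac12,\\ n^{-2(1-\Lambda)}&\text{if }\Lambda>\frac12.\end{cases}$$

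**Theorem 2.3.** *In the framework of § 1a, assume hypothesis 2.1 or hypothesis 2.2. Then the equation $\Pi=\Pi K_\Pi$ has a unique solution $\Pi\in\mathcal P(E)$, and*
$$\forall\, n\ge0,\ \forall\, q\ge1,\qquad \sup_{f\in\mathcal F}\|S_n[f]-\Pi[f]\|_q\le C\sqrt{q\,v_n}.\tag{2.1}$$
*The constant $C$ depends only on $\lambda_1$ in the first case, and only on $L_0,L_1,L_2,n_0,\lambda$ in the second. Moreover, for each $f\in\mathcal F$, $S_n[f]$ converges a.s. to $\Pi[f]$.*

Under hypothesis 2.1, the case $q=2$ is theorem 2.2 of DM, including the critical rate $\ln(n)/n$. (Their constant is stated to depend on $\Lambda$ alone, but it must also depend on $\lambda_1$; see Appendix B.) Under hypothesis 2.2, we obtain their theorem 4.3 and a sharper form of their proposition 4.2, in which the bound is $n^{-\min(1/2,\,1-\Lambda)+o(1)}$.

The hypotheses are used only in the next lemma. For a possibly random signed measure $\sigma$, let
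$$N_q(\sigma):=\sup_{f\in\mathcal F}\|\sigma[f]\|_q .$$

**Lemma 2.4.** *Under either hypothesis, $\varpi(p)$ and $\Pi$ exist and are unique. There are $A,L\ge0$ and $\rho\in(0,1)$ such that, for all $\sigma\in\mathcal M_0(E)$, $p,p'\in\mathcal P(E)$, $x\in E$, $k,m\ge0$ and $q\ge1$,*
$$\|\sigma K_p^k\|_{\mathcal F}\le A\rho^k\|\sigma\|_{\mathcal F},\tag{2.2}$$
$$\|\delta_x(K_p-K_{p'})\|_{\mathcal F}\le L\|p-p'\|_{\rm tv},\tag{2.3}$$
$$N_q(\varpi(S_m)-\Pi)\le\Lambda\, N_q(S_m-\Pi).\tag{2.4}$$

*Proof.* Every $\sigma\in\mathcal M_0(E)$ is a multiple of a difference of probabilities. So hypothesis 2.1 gives (2.2) with $A=1$ and $\rho=\lambda_1\vee\frac12$. Hypothesis 2.2 gives it with $A=2(1\vee L_0)^{n_0}$ and $\rho=(\lambda\vee\frac12)^{1/n_0}$. A power of $K_p$ is therefore a strict contraction of $\mathcal P(E)$, and $K_p$ has a unique invariant probability $\varpi(p)$.

Under hypothesis 2.1, (2.3) holds with $L=1$. Under hypothesis 2.2, it holds with $L=2L_1+(1+L_0)L_2$, because
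$$\delta_x(K_p-K_{p'})=(\delta_x-\varpi(p))(K_p-K_{p'})+(\varpi(p)-\varpi(p'))(\mathrm{Id}-K_{p'}).$$

Now let $p$ be deterministic, let $p'$ be deterministic or equal to $S_m$, and put $\Delta:=\varpi(p')-\varpi(p)$. We claim that $N_q(\Delta)\le\Lambda N_q(p'-p)$. Under hypothesis 2.2, this follows from Minkowski's integral inequality. Under hypothesis 2.1, we apply the same inequality to
$$\Delta=\Delta K_p+\varpi(p')(K_{p'}-K_p)$$
and get $N_q(\Delta)\le\lambda_1N_q(\Delta)+\lambda_2N_q(p'-p)$. This proves the claim, since $N_q(\Delta)\le2$.

For deterministic $p'$, the claim says that $\varpi$ is a strict contraction. Its unique fixed point $\Pi$ is the unique solution of $\Pi=\Pi K_\Pi$. Taking $p=\Pi$ and $p'=S_m$ gives (2.4). ∎

## 3. A forecasting method

We now prove (2.1). It is enough to treat $q\ge2$. In this section, $C$ denotes constants which depend only on $A,\rho,L$ and may change from line to line.

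### (a) Freezing the kernel

Shortly after time $m$, the chain behaves as if it were driven by the fixed kernel $K_{S_m}$.

**Lemma 3.1.** *For $0\le m\le j\le i$ and $f\in\mathcal F$, we have a.s.*
$$|\mathbb E_j[f(X_i)]-\varpi(S_m)[f]|\le C\Big(\rho^{\,i-j}+\frac{i-m}{i+1}\Big).$$

*Proof.* Put $K:=K_{S_m}$. Telescoping $K^{i-t}[f](X_t)$ from $t=j$ to $t=i$ and using (1.1), we get
$$\mathbb E_j[f(X_i)]-\varpi(S_m)[f]=(\delta_{X_j}-\varpi(S_m))K^{i-j}[f]+\sum_{t=j}^{i-1}\mathbb E_j\big[\delta_{X_t}(K_{S_t}-K)K^{i-t-1}[f]\big].$$
By (2.2), the first term is at most $2A\rho^{\,i-j}$ in absolute value. By (2.2), (2.3) and (1.2), the term of index $t$ is at most
$$2AL\,\rho^{\,i-t-1}\,\frac{t-m}{t+1}\le2AL\,\rho^{\,i-t-1}\,\frac{i-m}{i+1}.$$
Summing the geometric series ends the proof. ∎

### (b) The recursion

Let $\ell_n:=\lfloor n^{1/3}\rfloor$ and $m_n:=n-\ell_n$, so that $m_{n+1}-m_n\in\{0,1\}$. We consider the forecast, made at time $m_n$, of the error accumulated up to time $n$:
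$$Y_n(f):=\mathbb E_{m_n}\Big[\sum_{i=0}^n\big(f(X_i)-\Pi[f]\big)\Big],\qquad u_n:=\sup_{f\in\mathcal F}\|Y_n(f)\|_q .$$
The sum equals $(n+1)(S_n-\Pi)[f]$. By (1.2), it lies within $2\ell_n$ of $(n+1)(S_{m_n}-\Pi)[f]$, which is known at time $m_n$. The same is then true of $Y_n(f)$, and therefore
$$N_q(S_k-\Pi)\le\frac{u_n+4\ell_n}{n+1}\qquad\text{for }k=m_n\text{ and for }k=n.\tag{3.1}$$

**Lemma 3.2.** *For all $n\ge0$, with $\epsilon_n:=C(n+1)^{-2/3}$, we have*
$$u_{n+1}^2\le\Big(\Big(1+\frac\Lambda{n+1}\Big)u_n+\epsilon_n\Big)^2+Cq .$$

*Proof.* Fix $f\in\mathcal F$ and write $\ell=\ell_n$, $m=m_n$ and $m'=m_{n+1}$. Passing from $n$ to $n+1$ adds one term to the sum and reveals at most one new state. Accordingly, $Y_{n+1}(f)=Y_n(f)+D+\xi$, where
$$D:=\mathbb E_m[f(X_{n+1})]-\Pi[f],\qquad \xi:=\sum_{i=m+1}^{n+1}\big(\mathbb E_{m'}[f(X_i)]-\mathbb E_m[f(X_i)]\big).$$

By lemma 3.1, $D$ differs from $(\varpi(S_m)-\Pi)[f]$ by at most
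$$C\Big(\rho^{\,\ell+1}+\frac{\ell+1}{n+2}\Big)\le C(n+1)^{-2/3}.$$
Together with (2.4) and (3.1), this gives
$$\|D\|_q\le\frac{\Lambda u_n}{n+1}+\epsilon_n .$$

Next, lemma 3.1 compares both conditional expectations in $\xi$ with the same quantity $\varpi(S_m)[f]$. Hence
$$|\xi|\le C\sum_{i=m+1}^{n+1}\Big(\rho^{\,i-m-1}+\frac{\ell+1}{n+2}\Big)\le C\Big(\frac1{1-\rho}+\frac{(\ell+1)^2}{n+2}\Big)\le C .$$

Finally, $Y_n(f)+D$ is known at time $m$, and $\mathbb E_m[\xi]=0$. Pythagoras' theorem for $q=2$, or lemma A 1 for any $q\ge2$, yields
$$\|Y_{n+1}(f)\|_q^2\le\|Y_n(f)+D\|_q^2+(q-1)\|\xi\|_q^2 .$$
We insert the bounds on $D$ and $\xi$ and take the supremum over $f$. ∎

To solve the recursion, we use the Cauchy–Schwarz inequality $(x+\epsilon)^2\le(1+\epsilon^2)(x^2+1)$. It gives
$$u_{n+1}^2\le(1+\epsilon_n^2)\Big(\Big(1+\frac\Lambda{n+1}\Big)^2u_n^2+Cq\Big).$$
The product $\prod_n(1+\epsilon_n^2)$ is finite, $u_0\le2$, and $\sum_{k=i}^n1/k\le1+\ln((n+1)/i)$. Iterating, we find
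$$u_n^2\le Cq\sum_{i=1}^{n+1}\prod_{k=i}^n\Big(1+\frac\Lambda k\Big)^2\le Cq\sum_{i=1}^{n+1}\Big(\frac{n+1}i\Big)^{2\Lambda}=Cq\,(n+1)^2v_n .$$
Since $\ell_n\le\sqrt{n+1}\le(n+1)\sqrt{v_n}$, the bound (2.1) follows from (3.1) with $k=n$.

## 4. Almost-sure convergence

As $v_n\ln(n)\to0$, the following corollary of (2.1) completes the proof of theorem 2.3.

**Corollary 4.1.** *Under the assumptions of theorem 2.3, with $C$ as in (2.1), we have for all $f\in\mathcal F$, $n\ge0$ and $t\ge1$,*
$$\mathbb P\big[\,|S_n[f]-\Pi[f]|\ge \mathrm e\,Ct\sqrt{v_n}\,\big]\le \mathrm e^{-t^2}.$$
*In particular, for each $f\in\mathcal F$, a.s. $S_n[f]-\Pi[f]=O\big(\sqrt{v_n\ln(n)}\big)$.*

*Proof.* Apply Markov's inequality and (2.1) with $q=t^2$. Then take $t^2=2\ln(n)$ and use the Borel–Cantelli lemma. ∎

## Appendix A. A usual moment inequality

The following form of the smoothness of $\mathbb L^q$ is well known (see, for instance, Rio 2009).

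**Lemma A 1.** *If $q\ge2$ and $U,\xi$ are bounded random variables with $\mathbb E[\xi\mid U]=0$, then*
$$\|U+\xi\|_q^2\le\|U\|_q^2+(q-1)\|\xi\|_q^2 .$$

*Proof.* We may assume that $\|U\|_q>0$. The function $\psi(t):=\mathbb E[|U+t\xi|^q]$ is of class $C^2$. Jensen's inequality gives $\psi\ge\psi(0)>0$, so $\psi'(0)=0$. Hölder's inequality gives $\psi''\le q(q-1)\psi^{1-2/q}\|\xi\|_q^2$. Since $2/q\le1$,
$$(\psi^{2/q})''\le\frac2q\,\psi^{2/q-1}\psi''\le2(q-1)\|\xi\|_q^2 .$$
Taylor's formula for $\psi^{2/q}$ on $[0,1]$ concludes the proof. ∎

## Appendix B. About measurability and constants

**The frozen kernels.** The quantities $K_{S_m}^k[h_\theta](x)$ and $\varpi(S_m)[h_\theta]$ used above are jointly measurable without any further assumption. To see this, let $p$ be the empirical measure of $\mathbf x=(x_0,\dots,x_m)$. Let $p_r(x)$ be that of $r$ copies of $\mathbf x$ followed by $x$, so that $\|p_r(x)-p\|_{\rm tv}\le2/r$. The kernel $Q_r(x,\cdot):=K_{p_r(x)}(x,\cdot)$ is measurable in $(\mathbf x,x)$, by the assumption following (1.1). The deterministic bounds (2.2) and (2.3) give, for $h\in\mathcal F$,
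$$|(Q_r^k-K_p^k)[h]|=\Big|\sum_{s=0}^{k-1}Q_r^s(Q_r-K_p)K_p^{k-1-s}[h]\Big|\le\frac{2ALk}r .$$
Letting $r\to\infty$ shows that $K_p^k[h_\theta](x)$ is measurable in $(\mathbf x,x,\theta)$. So is its limit $\varpi(p)[h_\theta]$ as $k\to\infty$.

**The convention of § 1a cannot simply be dropped.** Take $E=[0,1]$, with Lebesgue measure $\mathrm{Leb}$, and let $\mathcal F$ consist of all Borel functions bounded by $1$. Write $a(p)$ for the total mass of the atoms of $p$, and set
$$K_p(x,\cdot):=\tfrac14a(p)\,\delta_0+\big(1-\tfrac14a(p)\big)\mathrm{Leb}.$$
A measurable set $B\subset\mathcal F$ is determined by countably many maps $h\mapsto p_i[h]$. Thus the statement $\mathbf 1_Z\in B$ has the same truth value for all countable sets $Z$ containing the atoms of the $p_i$. This value defines a $\{0,1\}$-valued probability $\eta$ on $\mathcal F$. For each $p$, we have $p[h]=a(p)$ for $\eta$-almost every $h$.

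All the inequalities of hypotheses 2.1 and 2.2 then hold, with $\mu_{f,p}=0$ and $\nu_{f,p}=\gamma_{f,p}=\eta/2$, and the fixed point is $\Pi=\mathrm{Leb}$. However, $a(S_n)=1$ for all $n$. So $X_1,X_2,\dots$ are independent with law $\frac14\delta_0+\frac34\mathrm{Leb}$, and $S_n(\{0\})\to\frac14\ne\Pi(\{0\})$ a.s.

**The constant must depend on $\lambda_1$.** Take $E=\{-1,1\}$ and $\mathcal F=\{f\}$ with $f(x)=x$. Let every $K_p$ change the sign with probability $(1-\lambda_1)/2$. Hypothesis 2.1 holds with $\mu_{f,p}=\lambda_1\delta_f$ and $\nu_{f,p}=0$, so that $\Lambda=0$ and $\Pi[f]=0$. Since $\mathbb E[X_iX_j]=\lambda_1^{|i-j|}$, we have
$$\lim_{n\to\infty}n\,\mathbb E\big[S_n[f]^2\big]=\frac{1+\lambda_1}{1-\lambda_1},$$
which is unbounded as $\lambda_1\to1$.
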